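\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bf]{caption}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\eps}{\varepsilon}

\title{Error Bars for Both Macro F1 Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{for any number of classes, however rare}

\begin{document}
\maketitle

\begin{abstract}
Two formulas go by the name `macro F1', and they can rank classifiers differently. We show how to tell from one test set whether such a ranking is more than sampling noise. Earlier frequentist guarantees need every class to be frequent, although macro F1 is typically chosen because some classes are rare. We give a confidence interval for the expected score, and for expected differences between classifiers or between the formulas. It has at least nominal coverage for every test set size, every number of classes and every distribution. Under an explicit Lyapunov-type condition, which includes both frequent classes and long tails, the score is asymptotically normal and the interval is asymptotically as short as the normal interval with known variance. In contrast, the approximate randomization test, the paired bootstrap and the delta method can each be wrong with probability tending to one, under either formula.
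\end{abstract}

\section{Introduction}
Opitz and Burst \cite{OB} distinguish `averaged F1' from `F1 of averages', and show that a difference in error types can make the two rank classifiers differently. They study the random behaviour of the scores by simulating known distributions. An evaluator has one test set from an unknown distribution, often with hundreds of classes that occur once or twice. We ask which rankings this evaluator can trust.\footnote{The closest work is by Takahashi et al.\ \cite{T22,T23}, who derive delta-method intervals and paired tests for both formulas. There the classes are fixed and all class counts tend to infinity. See \cite{Lam,Anglin} for intervals for a single F1 score, \cite{Zhang} for a Bayesian model, and \cite{Opitz} for further properties of the two formulas. Normal limits for sums over many sparse cells are classical \cite{Karlin,Morris}. Here the summands share examples, and the variance has to be estimated.}

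\paragraph{Preliminaries} Let $f,g$ be classifiers with classes $C=\{1,\dots,n\}$. An \emph{example} is a triple in $C^3$: the gold label and the two predictions. The test set $S$ consists of $N\ge2$ independent examples from an arbitrary distribution $\mu$. Examples with equal triples count as distinct elements of a sample.

For either classifier, the precision $P_i$, recall $R_i$ and F1 score $F1_i$ of a class all have the form
\begin{equation}
r=\frac{bt}{bt+e}\qquad(r=0\text{ if }t=e=0).
\end{equation}
Here $t$ counts the \emph{hits}, that is, the true positives of class $i$. The number $e$ counts the \emph{misses}: false positives for $P_i$, false negatives for $R_i$, and both for $F1_i$. The factor $b$ is 2 for $F1_i$ and 1 otherwise. We call $r$ a \emph{ratio}, put $Z_r=t+e$, and write $x\in r$ if the example $x$ is a hit or a miss for $r$. With $\bar P,\bar R$ the means over classes, the two scores are
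\begin{equation}
\mathcal F_1=\frac1n\sum_iF1_i,\qquad \mathbb F_1=H(\bar P,\bar R)=\frac{2\bar P\bar R}{\bar P+\bar R}\qquad(H(0,0)=0).
\end{equation}

\paragraph{Contrasts: what is compared} A \emph{contrast} is
\begin{equation}
\Gamma=\sum_{h\in\{f,g\}}\bigl(a_h\,\mathcal F_1(h)+a'_h\,\mathbb F_1(h)\bigr)
\end{equation}
with coefficients in $[-1,1]$, not all zero. This includes a single score, the lead of $f$ over $g$, and the gap $\mathbb F_1-\mathcal F_1$ of \cite{OB}. Our target is $\E\Gamma$, the mean over fresh test sets of size $N$. We write $\sigma$ for the standard deviation of $\Gamma$, and $\Gamma_\infty$ for the population value, in which probabilities replace counts. Sums over $r$ run over the ratios of the scores that have a non-zero coefficient. Each example belongs to at most eight of them.

\paragraph{Granularity: how much single examples matter} Put
\begin{equation}
u=\frac1n\Bigl(\sum_r(1+\E Z_r)^{-3}\Bigr)^{1/4},\qquad
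\hat u=\frac1n\Bigl(\sum_r(1+Z_r)^{-3}\Bigr)^{1/4},\qquad
\eps=\frac u\sigma\in(0,\infty].
\end{equation}
The number $\eps$ plays the role of Lyapunov's ratio in the central limit theorem.

\paragraph{Standard error: deleting sets of examples} For a function $T$ of samples and $A\subseteq W$, let
$\nabla_AT(W)=\sum_{B\subseteq A}(-1)^{|B|}T(W\setminus B)$.
For $0<\rho\le\frac12$ define\footnote{The terms with $|A|=1$ give the jackknife, which is biased upwards \cite{ES}. Alternating expansions of a variance are known \cite{HPA,BH}. For the number of distinct classes in a sample, the first sum with $\rho=0$ is the Good--Toulmin series \cite{GT}, and damping that series is a known device \cite{OSW}.}
\begin{equation}\label{eq:V}
V_\rho[T]=\sum_{\emptyset\ne A\subseteq S}(\rho-1)^{|A|-1}\bigl(\nabla_AT(S)\bigr)^2-\frac1N\Bigl(\sum_{x\in S}\nabla_xT(S)\Bigr)^2 .
\end{equation}
For classifier $h$ let $\hat\ell_h=\bar R/(\bar P+\bar R)$, or $\frac12$ if this is undefined. Give the ratios $F1_i,P_i,R_i$ of $h$ the respective weights
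\begin{equation}\label{eq:w}
\hat w_r=\frac{a_h}n,\qquad \frac{2a'_h\hat\ell_h^2}n,\qquad \frac{2a'_h(1-\hat\ell_h)^2}n .
\end{equation}
These are the partial derivatives of $\Gamma$, and they are held fixed when examples are deleted. Put $\hat\sigma_\rho^2=\max\{0,V_\rho[\sum_r\hat w_rr]\}$. Finally let $\hat\sigma=\hat\sigma_{\hat\rho}$, where $\hat\rho$ is the largest of $\frac12,\frac14,\frac18,\dots$ that does not exceed $(\hat u/\hat\sigma_{1/2})^{1/3}\in(0,\infty]$. All of this can be computed in polynomial time (Appendix \ref{app:impl}).

Section 2 states the guarantees, and Section 3 shows how the usual procedures fail.

\section{Mathematical analysis}
Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

\paragraph{Theorem} There is an absolute constant $c$, and for each $\alpha\in(0,1)$ a constant $L_\alpha$ depending on $\alpha$ alone, such that for all $n$, $N$, $\mu$ and all contrasts:
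\begin{enumerate}
\item $\E|\hat\sigma_\rho-\sigma|\le c\,(\rho\sigma+\rho^{-3/2}u)$ for all $0<\rho\le\frac12$.
\item $\displaystyle\sup_z\bigl|\Pr(\Gamma-\E\Gamma\le z\hat\sigma)-\Phi(z)\bigr|\le c\,\eps^{1/5}$.
\item With probability at least $1-\alpha$,
\begin{equation}\label{eq:CI}
|\Gamma-\E\Gamma|\le z_\alpha\hat\sigma+L_\alpha\bigl(\hat u+\hat u^{1/6}\hat\sigma^{5/6}\bigr).
\end{equation}
Along any sequence of problems with $\eps\to0$, the right-hand side divided by $z_\alpha\sigma$ tends to 1 in probability.
\end{enumerate}

The sum \eqref{eq:V} has exponentially many terms, and a difference of order $k$ of a function with values in $[0,1]$ can be as large as $2^{k-1}$. The Theorem rests on the next Lemma: for a ratio, all differences of one order \emph{together} have absolute sum at most 1. All proofs are in the appendix.

\paragraph{Lemma} Let $r$ be a ratio and $W$ a sample with $Z=Z_r(W)\ge1$. Draw the $Z$ examples of $r$ without replacement, with weight $b$ for hits and 1 for misses.\footnote{Reading a similarity score as the probability that the first element of a random order is a match is the min-hash idea of Broder \cite{Broder}.} Let $A_k$ be the set of the first $k$ draws. Let $I_k$ indicate that draw $k$ is a hit, with $I_{Z+1}=0$. If $A\subseteq W$ consists of $k\ge1$ examples of $r$, then
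\begin{equation}\label{eq:lem1}
\nabla_Ar(W)=(-1)^{k-1}\,\E\bigl[(I_k-I_{k+1})\mathbf 1\{A_k=A\}\bigr].
\end{equation}
For all other non-empty $A$ the difference is zero. Consequently, for all $B\subseteq W$ and $k\ge1$,
\begin{equation}\label{eq:lem2}
\sum_{A\supseteq B,\ |A|=k}|\nabla_Ar(W)|\le(4k/Z)^{|B|}.
\end{equation}

The coverage in \eqref{eq:CI} needs no condition on $\mu$. The next statement locates the target and gives a case where $\eps\to0$.

\paragraph{Proposition 1}
\begin{enumerate}
\item $|\E\Gamma-\Gamma_\infty|\le\frac cn\sum_r(1+\E Z_r)^{-1}$ for an absolute constant $c$.
\item Let $\Gamma$ be the score of $f$, or its lead over $g$, under either formula. Fix $\eta>0$. Call class $i$ \emph{contested} if, in expectation, at least $\eta$ test examples of gold class $i$ are classified correctly by both classifiers, at least $\eta$ by $g$ alone, and at most $1/\eta$ test examples have $i$ as gold label or as prediction of $f$. If the number $n_0$ of contested classes satisfies $n_0/\sqrt n\to\infty$, then $\eps\to0$.
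\end{enumerate}

\noindent In words:
\begin{itemize}
\item \emph{Frequent classes.} Fix $n$ and $\mu$, with all $\E Z_r>0$ and $\sigma$ of the usual order $N^{-1/2}$. Then $\eps=O(N^{-1/4})$ and $\E\Gamma-\Gamma_\infty=o(\sigma)$. So the Theorem also gives the classical guarantee for the population score.
\item \emph{Long tails.} Always $u\le6^{1/4}n^{-3/4}$, so $\eps\to0$ whenever $\sigma\gg n^{-3/4}$. No class needs to be frequent, and the pattern of confusions is arbitrary.
\item \emph{Replication.} Let $\Gamma'$ be the contrast on a second, independent test set of size $N$. If $\eps\to0$, then $(\Gamma'-\Gamma)/(\sqrt2\hat\sigma)$ is asymptotically standard normal.
\item \emph{The two formulas.} For $\mathcal F_1$, the gold class frequencies alone bound $u$. For $\mathbb F_1$, a classifier that hardly ever predicts some class keeps $u$ at order $1/n$ or more, however large $N$ is.
\end{itemize}
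Normality does need some condition. Take a perfect classifier and two classes, one of which has expected count 1. Its score is asymptotically two-valued. The second term of \eqref{eq:CI} covers such cases.

\section{Numerical examples}
In this section $\Gamma$ is the lead of $f$ over $g$. We consider three standard procedures, each at a fixed level $\alpha$. The \emph{approximate randomization test} \cite{Yeh} swaps the two predictions on each example with probability $\frac12$ and compares $|\Gamma|$ with the resulting values. The \emph{paired bootstrap} \cite{Koehn} takes the percentile interval of $\Gamma$ over resampled test sets, or its reflection about $\Gamma$. The \emph{delta method} \cite{T22,T23} takes the variance of the linearisation at the observed counts, with empty ratios treated as constant.

\paragraph{Proposition 2} Under either formula:
\begin{enumerate}
\item There is a fixed $\mu$ with three classes such that $\E\Gamma=\Gamma_\infty=0$ for every $N$, but the randomization test rejects with probability tending to 1.
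\item There is a sequence of problems with $\eps\to0$ on which the bootstrap intervals and the delta-method interval contain $\E\Gamma$ with probability tending to 0. The same holds for $\Gamma_\infty$.
\end{enumerate}

\paragraph{Different error types} Let $\mu$ be uniform on $(1,1,1)$, $(2,2,2)$, $(3,3,3)$ and $(3,2,1)$. The classifiers are mirror images. They err on the same examples, where $f$ says 2 and $g$ says 1. Tables \ref{tab:f} and \ref{tab:g} show a typical outcome, with predictions in rows. For $\mathcal F_1$, the lead is $-0.0030$ and $\sigma\approx0.0033$, so the lead is noise. But the swapped leads have a standard deviation of only about $0.00008$.\footnote{Both standard deviations are leading-order values from the expansions in Appendix \ref{app:fail}. The randomization test is exact for the stronger hypothesis that the two predictions are exchangeable. That such tests can lose their level under weaker hypotheses is known in general \cite{Romano}.}

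\begin{table}[!htb]
\begin{minipage}{.5\linewidth}\centering
\begin{tabular}{c|c|c|c}
$f$&1&2&3\\\hline
1&1020&0&0\\
2&0&980&1000\\
3&0&0&1000
\end{tabular}
\caption{$\mathcal F_1=0.7763$, $\mathbb F_1=0.8325$}\label{tab:f}
\end{minipage}%
\begin{minipage}{.5\linewidth}\centering
\begin{tabular}{c|c|c|c}
$g$&1&2&3\\\hline
1&1020&0&1000\\
2&0&980&0\\
3&0&0&1000
\end{tabular}
\caption{$\mathcal F_1=0.7792$, $\mathbb F_1=0.8342$}\label{tab:g}
\end{minipage}
\end{table}

\paragraph{Many rare classes} Let $N=4k$ and $n=4k+1$. Group I has $2k$ classes, each with expected count $\ln2$. Groups II and III have $k$ classes each, with expected counts $\ln4$ and $\ln\frac43$. A background class takes the remaining mass. Classifier $f$ is right on group I, and $g$ on groups II and III. Elsewhere they predict the background class. As $k\to\infty$, the lead on a test set of size $tN$ tends to
\begin{equation}\label{eq:lead}
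\gamma(t)=\tfrac14\bigl[(\tfrac14)^t+(\tfrac34)^t-2(\tfrac12)^t\bigr].
\end{equation}
At $t=1$ the classifiers tie, but the bootstrap distribution concentrates at $\gamma(1-\mathrm e^{-1})\approx-0.0101$. Also, $\gamma(t)$ is negative for $t<1$ and positive for $t>1$. So one and the same formula picks different winners at different test set sizes. This is why our target refers to the size $N$.

\section{Discussion and conclusion}
Both macro F1 scores admit error bars that are valid without assumptions on the class distribution, and asymptotically exact when $\eps\to0$.\footnote{Romano and Wolf \cite{RW} achieve this combination of properties for the mean of a bounded variable.} The proof of the Theorem uses the single-label setting only to bound the number of ratios per example. It therefore also holds for multi-label tasks with at most $d$ gold and predicted labels per example, with constants that depend on $d$.

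The result has limits. The examples must be independent and identically distributed, and the classifiers must not be tuned on the test set. Empty ratios count as zero, as in \cite{OB}. We have not evaluated $c$ and $L_\alpha$, optimised the exponents, or run simulations. In practice we suggest reporting $\Gamma\pm z_\alpha\hat\sigma$ together with the formula, the size $N$ and the diagnostic $\hat u/\hat\sigma$. A small $p$-value from the plain randomization test does not by itself show that one classifier has the higher macro F1.

\newpage
\begin{appendices}

\section{Proof Lemma}
Give each example of $r$ an independent exponential clock whose rate is its weight. The order in which the clocks ring has the law of the draws. For $B\subseteq W$, the value $r(W\setminus B)$ is the probability that the first example outside $B$ exists and is a hit. Telescoping gives
\[
r(W\setminus B)=\E\Bigl[I_1-\sum_{j=1}^Z(I_j-I_{j+1})\mathbf 1\{A_j\subseteq B\}\Bigr].
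\]
For non-empty $A$ we have $\sum_{B\subseteq A}(-1)^{|B|}=0$ and $\sum_{B\subseteq A}(-1)^{|B|}\mathbf 1\{A_j\subseteq B\}=(-1)^j\mathbf 1\{A_j=A\}$. This proves \eqref{eq:lem1} and the vanishing of all other differences.

The left side of \eqref{eq:lem2} is therefore zero for $k>Z$, and at most $\Pr(B\subseteq A_k)$ otherwise. We may assume $4k<Z$. Then at least $Z/2$ examples remain at each of the first $k$ draws. So a given example is drawn with conditional probability at most $4/Z$. Now sum over the at most $k^{|B|}$ ways to assign positions to the elements of $B$. \qed

\section{Weighted sums of ratios}\label{app:lin}
\paragraph{Conventions} In Appendices \ref{app:lin}--\ref{app:prop1} we multiply $\Gamma$, $\sigma$, $u$, the weights and all their estimates by $n$. The notation $\lesssim$ hides absolute constants. Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $S_m=\{X_1,\dots,X_m\}$, so that $S=S_N$. For a function $G$ of samples write $G_m=G(S_m)$. The sample $W+x$ is $W$ with a new example $x$.

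Let $\mu_r=\Pr(X_1\in r)$, $\lambda_r=N\mu_r$ and $\kappa_r=1/(1+\lambda_r)$. Then $u^4=\sum_r\kappa_r^3$, and
\begin{equation}\label{eq:basic}
\kappa_r\le u,\qquad \sum_r\lambda_r\le8N,\qquad
\sum_r\lambda_r\kappa_r^2\le\Bigl(\sum_r\lambda_r\sum_r\lambda_r\kappa_r^4\Bigr)^{1/2}\lesssim\sqrt N\,u^2 .
\end{equation}
For a binomial or Poisson variable $Z$ and each fixed integer $j\ge1$, we use the elementary bounds $\E(1+Z)^{\pm j}\lesssim(1+\E Z)^{\pm j}$. We also use the following published results.
\begin{itemize}
\item \emph{Efron--Stein} \cite{ES}. If $G$ is a function of independent variables and $G^{(l)}$ does not depend on the $l$-th of them, then $\Var G\le\sum_l\E(G-G^{(l)})^2$.
\item \emph{Heyde--Brown} (\cite{HB}; see \cite[Theorem 1.1]{Mourrat}) and \emph{Rosenthal} \cite[Theorem 2.12]{HH}. For martingale differences $d_j$, let $Q=\sum_j\E[d_j^2\mid\text{past}]$ and $\tau^2=\E Q$. Then
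\begin{gather*}
\sup_z\Bigl|\Pr\Bigl(\sum d_j\le z\tau\Bigr)-\Phi(z)\Bigr|\lesssim\Bigl(\frac{\Var Q+\sum\E d_j^4}{\tau^4}\Bigr)^{1/5}\quad(\tau>0),\\
\E\Bigl(\sum d_j\Bigr)^4\lesssim\E Q^2+\sum\E d_j^4 .
\end{gather*}
\item \emph{Mecke formula and Fock space isometry} \cite[Chapters 4 and 18]{LP}. Let $M$ be Poisson with mean $N$, independent of the $X_j$. For a $k$-tuple $\mathbf x$ of examples put $\nabla^+_{\mathbf x}G=\nabla_{\mathbf x}G(S_M+\mathbf x)$. If $\E G_M^2<\infty$, then
\[
\E\sum_{A\subseteq S_M,\,|A|=k}(\nabla_AG(S_M))^2=\frac{N^k}{k!}\int\E(\nabla^+_{\mathbf x}G)^2d\mu^k,\qquad
\E G_M^2=\sum_{k\ge0}\frac{N^k}{k!}\int(\E\nabla^+_{\mathbf x}G)^2d\mu^k .
\]
\end{itemize}

In this appendix $T=\sum_rw_rr$ has deterministic weights $|w_r|\le2$, and $\tau=\sd(T_N)$. For $x\in W$ put $\chi(x)=\sum_{r\ni x}1/Z_r(W)$. By \eqref{eq:lem2}, for distinct $x,y\in W$,
\begin{equation}\label{eq:diffs}
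\sum_{A\ni x,\,|A|=k}|\nabla_AT(W)|\lesssim k\chi(x),\qquad
\sum_{A\ni x,y,\,|A|=k}|\nabla_AT(W)|\lesssim k^2\sum_{r\ni x,y}Z_r(W)^{-2}.
\end{equation}

\paragraph{(i) Normal approximation} We show\footnote{Deriving normality from first and second differences is in the spirit of \cite{Chatterjee}. Step (iv) is a quantitative form of the usual de-Poissonization argument \cite{PY}.}
\begin{equation}\label{eq:clt}
\sup_z|\Pr(T_N-\E T_N\le z\tau)-\Phi(z)|\lesssim(u/\tau)^{4/5},\qquad \|T_N-\E T_N\|_4\lesssim\tau+u .
\end{equation}
Let $\zeta(x)=\sum_{r\ni x}\kappa_r$ and $\zeta(x,y)=\sum_{r\ni x,y}\kappa_r^2$. Then
\begin{equation}\label{eq:zeta}
\int\zeta(x)^4\,d\mu(x)\lesssim u^4/N,\qquad\int\zeta(x,y)\,d\mu(x)\le\zeta(y)/N .
\end{equation}
Put $\psi_j(x)=\E[\nabla_xT((S\setminus X_j)+x)\mid X_1,\dots,X_{j-1}]$. The Doob martingale of $T_N$ has differences $d_j=\psi_j(X_j)-\int\psi_jd\mu$. By \eqref{eq:diffs} and Jensen's inequality, $\|\psi_j(x)\|_4\lesssim\zeta(x)$. Hence $\sum_j\E d_j^4\lesssim u^4$.

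The conditional variance of $d_j$ is $Q_j=\int\psi_j^2d\mu-(\int\psi_jd\mu)^2$. For $l<j$, define $\psi_{jl}$ and $Q_{jl}$ in the same way with $X_l$ also deleted from $S$. They do not depend on $X_l$, and $\psi_j(x)-\psi_{jl}(x)$ is a conditional expectation of $\nabla_{\{x,X_l\}}T$. Condition on $X_l=y$. By \eqref{eq:diffs}, the $L^4$ norms of $\psi_j(x)$ and $\psi_{jl}(x)$ are then $\lesssim\zeta(x)$, and that of their difference is $\lesssim\zeta(x,y)$. So the conditional $L^2$ norm of $Q_j-Q_{jl}$ is
\[
\lesssim\int\zeta(x,y)\zeta(x)\,d\mu(x)+\frac{\zeta(y)}N\int\zeta(x)\,d\mu(x).
\]
Square each term and integrate over $y$. The second gives at most $N^{-2}\int\zeta^4d\mu$. For the first, use Cauchy--Schwarz, \eqref{eq:zeta}, the inequality $p^2q\le(2p^3+q^3)/3$ and symmetry. They give the bound
\[
\frac1N\iint\zeta(x,y)\zeta(x)^2\zeta(y)\,d\mu^2\le\frac1N\iint\zeta(x,y)\zeta(x)^3\,d\mu^2\le\frac1{N^2}\int\zeta^4d\mu .
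\]
Thus $\E(Q_j-Q_{jl})^2\lesssim u^4/N^3$. Efron--Stein gives $\sd(Q_j)\lesssim u^2/N$, and so $\sd(Q)\lesssim u^2$. Now \eqref{eq:clt} follows from Heyde--Brown and Rosenthal.

Since $\E\psi_j(x)=\psi_1(x)$, Jensen's inequality also gives
\begin{equation}\label{eq:lower}
\tau^2\ge N\Var\psi_1(X_1).
\end{equation}

\paragraph{(ii) The series under Poisson sampling} Let $\theta=1-\rho$ and
\[
J(W)=\sum_{\emptyset\ne A\subseteq W}(-\theta)^{|A|-1}(\nabla_AT(W))^2,\qquad\Lambda(W)=\sum_{x\in W}\nabla_xT(W).
\]
Then $V_\rho[T]=J_N-\Lambda_N^2/N$. Put $v_j=\frac{N^j}{j!}\int(\E\nabla^+_{\mathbf x}T)^2d\mu^j$. Apply the Mecke formula, and then the isometry to $\nabla^+_{\mathbf x}T$. This gives
\[
\E\sum_{|A|=k}(\nabla_AT(S_M))^2=\sum_{j\ge k}\binom jkv_j .
\]
The sum over $k$ is at most $\|T\|_\infty^2\E5^M<\infty$, so we may rearrange:
\[
\E J_M=\sum_{j\ge1}v_j\sum_{k=1}^j\binom jk(-\theta)^{k-1}=\sum_{j\ge1}\frac{1-\rho^j}{1-\rho}\,v_j .
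\]
Let $\beta=\E(T_{M+1}-T_M)=\int\E\nabla_x^+T\,d\mu$ and $\tilde T(W)=T(W)-\beta|W|$. Passing from $T$ to $\tilde T$ replaces $v_1$ by $v_1-N\beta^2\ge0$ and leaves $v_2,v_3,\dots$ unchanged. Hence $q_\rho[T]:=\E J_M-N\beta^2$ satisfies
\begin{equation}\label{eq:q}
\Var\tilde T_M\le q_\rho[T]\le\frac{\Var\tilde T_M}{1-\rho}.
\end{equation}
Moreover $\E\Lambda_M=N\beta$, because $m\Pr(M=m)=N\Pr(M=m-1)$.

\paragraph{(iii) The series is concentrated} We show
\begin{equation}\label{eq:conc}
\E\bigl|V_\rho[T]-q_\rho[T]\bigr|\lesssim\rho^{-3}u^2 .
\end{equation}
Let $\omega_m=\max\{1,N/m\}^4$. Every fixed moment of $\omega_{M+1}$ and of $|M-N|/\sqrt N$ is bounded uniformly in $N$. Call $G$ \emph{$s$-stable} if $\E(G_m-G_{m-1})^2\lesssim\omega_ms^2/N$ for all $m\ge1$. For such $G$, Efron--Stein gives $\sd(G_N)\lesssim s$. The triangle inequality gives $\E(G_m-G_N)^2\lesssim(m-N)^2\omega_{m+1}s^2/N$. Averaging over $m=M$, we conclude that
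\begin{equation}\label{eq:stable}
\|G_N-\E G_M\|_2\lesssim s .
\end{equation}
For $p\in\{2,4\}$ and $W=S_m$,
\begin{equation}\label{eq:chi}
\E\chi(X_m)^p\lesssim\sum_r\mu_r(1+m\mu_r)^{-p}\le\frac{\omega_m}N\sum_r\lambda_r\kappa_r^p .
\end{equation}

\emph{The term $\Lambda$.} We have $\nabla_x\Lambda=\nabla_xT+\sum_{y\ne x}\nabla_{\{x,y\}}T$. By \eqref{eq:diffs}, both $|\nabla_xT|$ and $|\nabla_x\Lambda|$ are $\lesssim\chi(x)$. By \eqref{eq:chi} and \eqref{eq:basic}, $T$ and $\Lambda$ are therefore $N^{1/4}u$-stable. So $|\beta|\lesssim N^{-1/4}u$ and $\|\Lambda_N-N\beta\|_2\lesssim N^{1/4}u$. It follows that $\E|\Lambda_N^2/N-N\beta^2|\lesssim u^2$.

\emph{The term $J$.} Fix $W$ and write $c_A=\nabla_AT(W)$. For $x\in W\setminus A$ we have $\nabla_AT(W\setminus x)=c_A-c_{A\cup x}$. Therefore
\[
\nabla_xJ(W)=c_x^2+\sum_{\emptyset\ne A\subseteq W\setminus x}(-\theta)^{|A|-1}c_{A\cup x}\bigl(2c_A-(1+\theta)c_{A\cup x}\bigr).
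\]
By \eqref{eq:diffs}, $|c_A|\lesssim|A|\chi(y)$ for every $y\in A$. Averaging over $y$ gives $|c_A|\lesssim\sum_{y\in A}\chi(y)$. Use $\theta\ge\frac12$, then \eqref{eq:diffs} again, and $\sum_kk^2\theta^k\lesssim\rho^{-3}$:
\[
|\nabla_xJ|\lesssim\sum_{k\ge1}\theta^k\sum_{A\ni x,\,|A|=k}|c_A|\sum_{y\in A}\chi(y)
\lesssim\rho^{-3}\Bigl(\chi(x)^2+\sum_{r\ni x}Z_r^{-2}\sum_{y\in r}\chi(y)\Bigr).
\]
Here $y$ ranges over $W$. Since $x$ lies in at most eight ratios, Cauchy--Schwarz gives
\[
\sum_{x\in W}\Bigl(\sum_{r\ni x}Z_r^{-2}\sum_{y\in r}\chi(y)\Bigr)^2\lesssim\sum_{r:Z_r>0}Z_r^{-2}\sum_{y\in r}\chi(y)^2\le\sum_{y\in W}\chi(y)^4 .
\]
Thus $\sum_x(\nabla_xJ)^2\lesssim\rho^{-6}\sum_x\chi(x)^4$ for every sample. By exchangeability and \eqref{eq:chi}, $J$ is $\rho^{-3}u^2$-stable. With \eqref{eq:stable}, this proves \eqref{eq:conc}.

\paragraph{(iv) Back to fixed size} We show
\begin{equation}\label{eq:depois}
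\|T_M-T_N-\beta(M-N)\|_2\lesssim u,\qquad\text{and hence}\qquad|\sd(\tilde T_M)-\tau|\lesssim u .
\end{equation}
Fix $m\ge0$ and put $\delta=|m-N|$.

\emph{Mean.} Let $\beta_j=\E(T_j-T_{j-1})$. Then $\beta_{j+1}-\beta_j=\E\nabla_{\{X_j,X_{j+1}\}}T(S_{j+1})$. By \eqref{eq:diffs} and \eqref{eq:basic},
\[
|\beta_{j+1}-\beta_j|\lesssim\frac{\omega_j}{N^2}\sum_r\lambda_r^2\kappa_r^2\le\frac{\omega_j}{N^2}\sum_r\lambda_r\kappa_r\lesssim\frac{\omega_ju}N .
\]
So $|\beta_j-\beta_N|\lesssim|j-N|\omega_ju/N$. As $\beta=\E\beta_{M+1}$, we get $|\beta-\beta_N|\lesssim u/\sqrt N$. Summing over $j$,
\[
|\E(T_m-T_N)-\beta(m-N)|\lesssim u\bigl(\omega_{m+1}\delta^2/N+\delta/\sqrt N\bigr).
\]

\emph{Variance.} Let $m_-=\min\{m,N\}$ and $m_+=\max\{m,N\}$. Apply Efron--Stein to $T_{m_+}-T_{m_-}$, deleting one example at a time. By the stability of $T$, the last $\delta$ examples contribute $\lesssim\delta u^2/\sqrt N$ in total. Deleting $X_l$ with $l\le m_-$ causes a change of size
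\[
\Bigl|\sum_{m_-<j\le m_+}\nabla_{\{X_l,X_j\}}T(S_j)\Bigr|\lesssim\sum_{r\ni X_l}\frac{Z_r(S_{m_+}\setminus S_{m_-})}{Z_r(S_{m_-})^2}.
\]
Each numerator is independent of $S_{m_-}$ and has second moment at most $\delta\mu_r+\delta^2\mu_r^2$. These examples therefore contribute
\[
\lesssim\omega_{m+1}\sum_r\lambda_r\kappa_r^4(\delta\mu_r+\delta^2\mu_r^2)
\le\omega_{m+1}\Bigl(\frac\delta N+\frac{\delta^2}{N^2}\Bigr)\sum_r\lambda_r\kappa_r^2
\lesssim\omega_{m+1}u^2\Bigl(\frac\delta{\sqrt N}+\frac{\delta^2}N\Bigr).
\]
Adding the squared mean and averaging over $m=M$ proves \eqref{eq:depois}.

\section{Proof Theorem 1.}\label{app:thm1}
\paragraph{(i) Linearising the F1 of averages} Fix a classifier $h$ with $a'_h\ne0$. Let $U=\sum_iP_i$ and $Y=\sum_iR_i$, so that $n\mathbb F_1=H(U,Y)$. Put $s=\E(U+Y)$. If $s=0$, then $h$ has no hits almost surely, and its ratios can be ignored. Otherwise let
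\[
\ell=\E Y/s,\qquad\xi=\ell U-(1-\ell)Y,\qquad D=|U-\E U|+|Y-\E Y| .
\]
Then $\E\xi=0$, so $|\xi|\le D$. Also $|U+Y-s|\le D$ and $(U+Y)(\ell-\hat\ell)=\xi$. Hence
\begin{equation}\label{eq:ell}
|\ell-\hat\ell|\le\min\{1,2D/s\}.
\end{equation}
The error of the linearisation is a square of the kind that appears in the Lemma of \cite{OB}:
\[
\mathcal E:=2\ell^2U+2(1-\ell)^2Y-H(U,Y)=\frac{2\xi^2}{U+Y}=2\xi(\ell-\hat\ell),
\]
with $\mathcal E=0$ if $U+Y=0$. So $0\le\mathcal E\le\min\{2D,4D^2/s\}$.

For a ratio with $b=1$, the order of the draws in our Lemma is uniform, so $\E I_1,\E I_2\le r$ given the sample. Thus $\sum_x(\nabla_xr)^2\le(4/Z_r)\cdot2r\le16r/(1+Z_r)$ if $Z_r>0$. Further, $\E[r\mid Z_r]$ is a constant multiple of $\mathbf 1\{Z_r>0\}$. It is non-decreasing in $Z_r$, while $1/(1+Z_r)$ is decreasing. Hence $\E[r/(1+Z_r)]\le\E r\,\E(1+Z_r)^{-1}\lesssim\kappa_r\E r$. Efron--Stein and the fourth-moment bound in \eqref{eq:clt} now give
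\begin{equation}\label{eq:D}
\|D\|_2^2\lesssim s\max_r\kappa_r\le su,\qquad\|D\|_4^2\lesssim su+u^2 .
\end{equation}
Use $\mathcal E\le2D$ if $s\le u$, and $\mathcal E\le4D^2/s$ if $s>u$. In both cases $\|\mathcal E\|_2\lesssim u$.

Let $w$ be the weights \eqref{eq:w} with $\ell$ in place of $\hat\ell$. Let $T^w=\sum_rw_rr$ and $\tau=\sd(T^w_N)$. We have shown
\begin{equation}\label{eq:lin}
\|\Gamma-T^w_N\|_2\lesssim u,\qquad|\sigma-\tau|\lesssim u .
\end{equation}

\paragraph{(ii) Estimated weights} The weights are constant on at most six groups of ratios, so we regard them as vectors $v$ with at most six coordinates in $[-2,2]$. Both $V_\rho[T^v]$ and $q(v):=q_\rho[T^v]$ are quadratic forms in $v$. Their coefficients are determined by their values at the unit vectors and at sums of two unit vectors. So \eqref{eq:conc} gives $\E\sup_v|V_\rho[T^v]-q(v)|\lesssim\rho^{-3}u^2$. By \eqref{eq:q}, $q\ge0$. Hence
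\[
\E\bigl|\hat\sigma_\rho-\sqrt{q(\hat w)}\bigr|\lesssim\rho^{-3/2}u .
\]
Moreover $\sqrt q$ is a seminorm. By \eqref{eq:q} and \eqref{eq:depois}, it is $\lesssim\|D_h\|_2+u$ on the unit vectors of the precision group and the recall group of $h$. With \eqref{eq:ell} and \eqref{eq:D},
\[
\E\bigl|\sqrt{q(\hat w)}-\sqrt{q(w)}\bigr|\lesssim\sum_h\E|\hat\ell_h-\ell_h|\,(\|D_h\|_2+u)\lesssim\sum_h\bigl(\|D_h\|_2^2/s_h+u\bigr)\lesssim u ,
\]
where $h$ runs over the classifiers treated in (i). Put $\sigma_\rho=\sqrt{q(w)}$. Together with \eqref{eq:q}, \eqref{eq:depois} and \eqref{eq:lin}, we obtain
\begin{equation}\label{eq:se}
\E|\hat\sigma_\rho-\sigma_\rho|\lesssim\rho^{-3/2}u,\qquad\sigma-O(u)\le\sigma_\rho\le\frac\sigma{\sqrt{1-\rho}}+O(u).
\end{equation}
This implies the claim. \qed

\section{Proof Theorem 2.}\label{app:thm2}
We may assume $\eps\le\eps_0$ for a small absolute constant $\eps_0$. By \eqref{eq:lin}, $\tau/\sigma=1+O(\eps)$. By Chebyshev's inequality, the centred versions of $\Gamma$ and $T_N^w$ differ by more than $\eps^{2/3}\sigma$ with probability $O(\eps^{2/3})$. Note that $\sup_z|\Phi(z(1+y))-\Phi(z)|\lesssim|y|$ for $|y|\le\frac12$. So \eqref{eq:clt} gives
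\begin{equation}\label{eq:BE}
\sup_z|\Pr(\Gamma-\E\Gamma\le z\sigma)-\Phi(z)|\lesssim\eps^{2/3}.
\end{equation}

It remains to replace $\sigma$ by $\hat\sigma$. The quantity $(\hat u/u)^4$ is a convex combination, with weights $\kappa_r^3/u^4$, of the variables $((1+Z_r)\kappa_r)^{-3}$. These variables and their reciprocals have bounded means. With Jensen's inequality,
\begin{equation}\label{eq:uhat}
\E(\hat u/u)^4\lesssim1,\qquad\E(u/\hat u)^4\lesssim1 .
\end{equation}
By \eqref{eq:uhat} and \eqref{eq:se}, outside an event of probability $O(\eps^{1/4})$ we have
\[
\eps^{1/16}\le\hat u/u\le\eps^{-1/16},\qquad\sigma/2\le\hat\sigma_{1/2}\le2\sigma .
\]
These imply $\eps^{17/48}\lesssim\hat\rho\lesssim\eps^{5/16}$. Summing \eqref{eq:se} over the powers of two in this range gives $\E\sum_\rho|\hat\sigma_\rho-\sigma_\rho|\lesssim\eps^{15/32}\sigma$. So all these deviations are at most $\eps^{1/5}\sigma$, except with probability $O(\eps^{15/32-1/5})=O(\eps^{1/5})$. Altogether there is an event of probability $1-O(\eps^{1/5})$ on which
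\begin{equation}\label{eq:good}
|\hat\sigma/\sigma-1|\lesssim\eps^{1/5},\qquad\eps^{17/16}\le\hat u/\sigma\le\eps^{15/16}.
\end{equation}
The claim follows from \eqref{eq:BE} and \eqref{eq:good}. \qed

\section{Proof Theorem 3.}
Write $L$ for $L_\alpha$. The statement on the width follows from \eqref{eq:good}. For the coverage we distinguish two cases, using a threshold $\eps_1\le\eps_0$ that depends only on $\alpha$.

\medskip\noindent
Case 1: $\eps\le\eps_1$. On the event \eqref{eq:good} we have $(\hat u/\hat\sigma)^{1/6}\gtrsim\eps^{17/96}\ge\eps^{1/5}$. So the right side of \eqref{eq:CI} is at least $(z_\alpha+c_1L\eps^{1/5})\hat\sigma$ there. By Theorem 2., the coverage is at least
\[
2\Phi(z_\alpha+c_1L\eps^{1/5})-1-c_2\eps^{1/5}\ \ge\ 1-\alpha+2\Phi'(z_\alpha+1)\min\{1,c_1L\eps^{1/5}\}-c_2\eps^{1/5},
\]
with absolute constants $c_1,c_2>0$. Choose $\eps_1$ with $c_2\eps_1^{1/5}\le2\Phi'(z_\alpha+1)$, and take $L\ge c_2/(2c_1\Phi'(z_\alpha+1))$. Then the coverage is at least $1-\alpha$.

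\medskip\noindent
Case 2: $\eps>\eps_1$, that is, $\sigma<u/\eps_1$. By \eqref{eq:uhat} and Chebyshev's inequality,
\[
\Pr(|\Gamma-\E\Gamma|>L\hat u)\le\Pr(\hat u<u/\sqrt L)+\Pr(|\Gamma-\E\Gamma|>\sqrt L\,u)\lesssim\frac1{L^2}+\frac1{L\eps_1^2}.
\]
For $L$ large in terms of $\alpha$ alone, the probability is at most $\alpha$. \qed

\section{Proof Proposition 1}\label{app:prop1}
1. A ratio with $\mu_r=0$ is zero in the sample and in the population. Otherwise let $\pi$ be the probability that an example of $r$ is a hit. Given $Z_r=z\ge1$, the number $t$ of hits is binomial with parameters $z,\pi$. Also $r=\phi(t/z)$, where $\phi(v)=bv/(1+(b-1)v)$ has $|\phi''|\le4$. So $|\E[r\mid Z_r=z]-\phi(\pi)|\le1/(1+z)$, and this also holds for $z=0$. Thus each ratio has bias $\lesssim\kappa_r$, which settles $\mathcal F_1$. For $\mathbb F_1$, use that $H$ is Lipschitz, and that $H(\E U,\E Y)-\E H(U,Y)=\E\mathcal E\lesssim\max_r\kappa_r$ by \eqref{eq:D}.

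\medskip\noindent
2. Let $i$ be contested, $x=(i,i,i)$ and $x'=(i,j,i)$ with $j\ne i$. For $T=T^w$ we have $\psi_1(x)-\psi_1(x')=\E[T(S_{N-1}+x)-T(S_{N-1}+x')]$. Replacing $x'$ by $x$ changes no ratio of $g$ and lowers no ratio of $f$. The weights of $f$ are non-negative.

Suppose that $i$ occurs in $S_{N-1}$ neither as a gold label nor as a prediction of $f$. Then the replacement raises $P_i,R_i,F1_i$ of $f$ from 0 to 1. So $T$ rises by at least 1, since $2\ell^2+2(1-\ell)^2\ge1$. As $N\ge2\eta n_0\to\infty$, this event eventually has probability at least $p=\mathrm e^{-2/\eta}$. Hence $\psi_1(x)-\psi_1(x')\ge p$.

It follows that $\psi_1$ differs from its mean by at least $p/2$ either at $x$ or at all such $x'$. By \eqref{eq:lower}, $\tau^2\ge n_0\eta p^2/4$. Since $u^4\le4n$ and $\sigma\ge\tau-O(u)$, we get $\eps\to0$. \qed

\section{Proof Proposition 2}\label{app:fail}
We return to the original scale and use the two examples of Section 3.

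\medskip\noindent
1. Exchanging classes 1 and 2 exchanges the roles of $f$ and $g$. So $\E\Gamma=\Gamma_\infty=0$. Let $t_1,t_2,t_3,e$ be the counts of the four triples. Each is $N/4+O_P(\sqrt N)$. Only the last triple is affected by swaps. Suppose that $j$ of these examples are swapped. With $\varphi(t,e)=bt/(bt+e)$, put
\[
\Psi(j)=\varphi(t_1,j)-\varphi(t_1,e-j)-\varphi(t_2,j)+\varphi(t_2,e-j).
\]
For $\mathcal F_1$, the lead is $\Psi(j)/3$ with $b=2$. For $\mathbb F_1$, the mean precisions differ by $\Psi(j)/3$ with $b=1$, while the mean recalls are equal and tend to $5/6$. By the mean value theorem, the lead is then $\Psi(j)$ times a factor between two positive constants, with probability tending to 1.

The observed value is $\Psi(0)=\varphi(t_2,e)-\varphi(t_1,e)$. Since $\partial_t\varphi=be/(bt+e)^2$, the variable $\sqrt N\,\Psi(0)$ has a non-degenerate normal limit. On the other hand, $|\partial_t\partial_e\varphi|=b|bt-e|/(bt+e)^3\le t^{-2}$. For $j$ binomial with parameters $e,\frac12$, this gives
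\[
|\Psi(j)|\le\frac{|t_1-t_2|\,|2j-e|}{\min\{t_1,t_2\}^2}=O_P(1/N).
\]
So the $p$-value tends to 0 in probability.

\medskip\noindent
2. If a classifier is right on a rare class, its three ratios for that class equal the indicator that the class occurs. Otherwise they are zero. Let $K$ be the number of classes of group I that occur, minus the number for groups II and III. Under either formula, $n\Gamma=K+O(1)$ on every sample, and likewise $n\Gamma_\infty=O(1)$.

A class with expected count $\lambda$ in $S$ is absent from $tN$ examples with probability $\mathrm e^{-\lambda t}+O(1/N)$. One example changes $K$ by $O(1)$, so $\Var K=O(N)$. This gives \eqref{eq:lead}, and also $n\E\Gamma=O(1)$ and $\Gamma\to0$.

\emph{Bootstrap.} A class with count $Z$ in $S$ is absent from a resample with probability $(1-Z/N)^N$. The mean of this tends to $\exp(-\lambda(1-\mathrm e^{-1}))$. The resampled $K$ is a function of $N$ examples and $N$ indices, each of which changes it by $O(1)$. Its variance is therefore $O(N)$. So the resampled lead tends in probability to $\gamma(1-\mathrm e^{-1})$, which is negative by the strict concavity of $y\mapsto y^t$ for $0<t<1$. Both bootstrap intervals thus shrink to non-zero points, while $\E\Gamma$ and $\Gamma_\infty$ tend to 0.

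\emph{Delta method.} Take $T=n\Gamma$ for $\mathcal F_1$. Then $\psi_1$ tends to $\frac12$ on group I and to $-\frac14$ on group II. Both groups have constant mass, so \eqref{eq:lower} gives $n\sigma\gtrsim\sqrt N$. The same holds for $\mathbb F_1$, because the two versions of $n\Gamma$ differ by $O(1)$. Hence $\eps\to0$. By \eqref{eq:BE}, both $n|\Gamma-\E\Gamma|$ and $n|\Gamma-\Gamma_\infty|$ tend to infinity in probability.

However, every ratio of a rare class has derivative zero with respect to every non-zero count. The ratios of the background class have derivatives $O_P(1/N)$. So the delta-method variance of $n\Gamma$ is $O_P(1/N)$, and the coverage tends to 0. \qed

\section{Implementation example}\label{app:impl}
Let a ratio have $t$ hits and $e$ misses, and let $A$ consist of $i$ of the hits and $j$ of the misses. With $\varphi$ as above and $\varphi(0,0)=0$,
\[
\nabla_Ar=\sum_{i'\le i}\sum_{j'\le j}(-1)^{i'+j'}\binom i{i'}\binom j{j'}\varphi(t-i',e-j').
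\]
Table \ref{tab:ex} lists these values for an F1 score with $t=2$ and $e=1$. The absolute sums of orders 1, 2 and 3 are $\frac7{15}$, $\frac{12}{15}$ and $\frac7{15}$, in line with the Lemma.

\begin{table}[!htb]\centering
\begin{tabular}{c|c|c|c|c|c}
$(i,j)$&$(1,0)$&$(0,1)$&$(2,0)$&$(1,1)$&$(2,1)$\\\hline
number of sets&2&1&1&2&1\\
$15\,\nabla_Ar$&2&$-3$&$-8$&2&7
\end{tabular}
\caption{Differences of $F1_i=4/5$.}\label{tab:ex}
\end{table}

To evaluate \eqref{eq:V}, expand the square as $\sum_{r,r'}\hat w_r\hat w_{r'}\nabla_Ar\,\nabla_Ar'$. Only subsets of the $Z_{rr'}$ examples shared by $r$ and $r'$ contribute. These examples have four types: hit or miss for each of the two ratios. The product depends only on how many examples of each type $A$ contains. So a pair of ratios needs at most $(1+Z_{rr'})^4$ terms, each with a product of four binomial coefficients as its multiplicity. Since $\sum_{r,r'}Z_{rr'}\le64N$, the exact value takes $O(n+N^4)$ arithmetic operations.

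By the Lemma, dropping all sets with $|A|>k$ changes $n^2V_\rho$ by $O(N(1-\rho)^k/\rho)$. The truncated sum takes $O(n+Nk^4)$ operations. So for fixed $\rho$, any inverse-polynomial accuracy needs only a nearly linear number of operations.

\end{appendices}
\end{document}
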